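# SLICED INVERSE REGRESSION AT THE COMPLETE-DATA RATE WITH A DIVERGING NUMBER OF PREDICTORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang and Wang (2019) proved that sliced inverse regression (SIR) can be made root-$n$ consistent when some of a fixed number $p$ of predictors are missing at random. We construct an estimator of the central subspace with error of order $(p/n)^{1/2}$ throughout the range $p=o(n)$. Any number of predictors may be subject to missingness, and no complete case need exist. The probabilities of observing pairs of predictors are arbitrary measurable functions, bounded below by a known constant. Besides the SIR conditions and bounds on tails and eigenvalues, we assume that the conditional means and covariances of the missing predictors are respectively linear and constant, up to smooth multi-index terms with square-summable norms. For normal predictors, a fixed structural dimension and a sufficiently smooth link density bounded above and below, this assumption holds automatically, and the rate is minimax optimal. For fixed $p$, we prove asymptotic normality when the $r$-index terms have smoothness above $r/2$; the earlier theorem needs smoothness above $r+1$.

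*Key words and phrases:* Balancing weights, diverging dimension, minimax rate, missing at random, missing predictors, sliced inverse regression.

## 1. Introduction

Let $Y$ be a scalar response and $\mathbf X$ a vector of $p$ predictors. Sufficient dimension reduction looks for a $p\times d$ matrix $B$ such that $Y\perp\!\!\!\perp\mathbf X\mid B^T\mathbf X$. The smallest column space with this property is the central subspace (CS) $\mathcal S_{Y|\mathbf X}$ (Cook (1998)), and its best-known estimator is sliced inverse regression (SIR; Li (1991)). With complete data, the effect of a large $p$ is well understood. Zhu, Miao and Peng (2006) allowed $p$ to diverge. Lin, Zhao and Liu (2018) showed, under regularity conditions, that SIR is consistent exactly when $p/n\to0$, and Lin et al. (2021) studied minimax rates.

Now partition $\mathbf X=(\mathbf X_{mis}^T,\mathbf X_{obs}^T)^T$, where $\mathbf X_{mis}\in\mathbb R^{p_1}$. The vector $\mathbf V=(\mathbf X_{obs}^T,Y)^T\in\mathbb R^q$ is always recorded, and $\delta_k$ indicates that $X_k$ is recorded, for $k\le p_1$. The predictors are missing at random (MAR) if
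$$
(\delta_1,\ldots,\delta_{p_1})\perp\!\!\!\perp\mathbf X_{mis}\mid\mathbf V. \tag{1.1}
$$
Under (1.1), Li and Lu (2008) and Zhu, Wang and Zhu (2012) extended SIR by means of parametric working models. Yang and Wang (2019) replaced these with multi-index models for $E(X_k|\mathbf V)$ and $E(X_kX_l|\mathbf V)$, which they fitted by auxiliary dimension reductions and kernel smoothing. Their Theorem 1 gives asymptotic normality of the estimated SIR matrix and root-$n$ consistency for the CS. All of these results keep $p$ fixed.

High-dimensional work has mostly used available-case moments, which are generally biased under (1.1). Examples are the covariance estimators of Lounici (2014) and Cai and Zhang (2016), and the dimension-reduction methods of Xiao and Zhang (2022) and Kim and Shin (2026). For a scalar mean under MAR, weights can remove the bias without a model for the propensity; see Athey, Imbens and Wager (2018), Kallus (2020), Hirshberg and Wager (2021), and the related results of Bradic et al. (2019) and Gu et al. (2026). However, SIR involves about $p^2$ means, each with its own missingness pattern. Even an error of $n^{-1/2}$ in every entry guarantees only $p/\sqrt n$ in operator norm.

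We improve Theorem 1 of Yang and Wang (2019) in the following ways.

- **Diverging dimension.** Under Conditions 1–3 below and the usual SIR conditions, the SIR matrix and the CS are estimated at rate $(p/n)^{1/2}$ whenever $p\le cn$. Here $p_1$ can be as large as $p$, and the patterns can be nonmonotone (Theorem 1). We know of no earlier result with this rate under (1.1).
- **Normal predictors.** If $\mathbf X$ is normal and the link density is bounded above and below and suitably smooth, no separate assumption on the auxiliary regressions is needed (Proposition 1). The minimax rate for the CS is then the same as with complete data (Theorem 4).
- **Fixed dimension.** Asymptotic normality holds for $r$-index regressions with smoothness $s>r/2$. No auxiliary index is estimated, and the indices need not have densities (Theorem 2).

There is a price. We bound $P(\delta_k\delta_l=1|\mathbf V)$ from below by a known constant, whereas Yang and Wang (2019) need a uniform lower bound only conditionally on their indices.

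Section 2 presents the estimator and its properties. Section 3 treats optimality, and Section 4 concludes. The proofs are in the Appendices.

## 2. Balanced Imputation for SIR

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, and $a^{\otimes2}=aa^T$.

### 2.1. Review

Let $\mu=E\mathbf X$ and $\Sigma=\mathrm{Cov}(\mathbf X)$. In the sliced version of SIR, the range of $Y$ is divided into intervals $I_1,\ldots,I_H$, and $T(y)=E(\mathbf X|Y\in I_j)$ for $y\in I_j$. In the unsliced version, $T(y)=E(\mathbf X|Y=y)$. In either case, the candidate matrix is
$$
M=\Sigma^{-1}\Lambda,\qquad \Lambda=\mathrm{Cov}\{T(Y)\}.
$$
The *linearity condition* asks that $E(\mathbf X|B^T\mathbf X)$ be linear in $B^T\mathbf X$ for a basis $B$ of the CS. It implies $\mathrm{Span}(M)\subseteq\mathcal S_{Y|\mathbf X}$ (Li (1991)). The *coverage condition* asks for equality. We denote by $P$ the orthogonal projection onto the CS, and by $\lambda$ the smallest nonzero eigenvalue of $M$.

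### 2.2. Conditional moments of the missing predictors

Put $Z=(1,\mathbf V^T)^T$ and $\varepsilon=\mathbf X_{mis}-E(\mathbf X_{mis}|\mathbf V)$. We write
$$
E(\mathbf X_{mis}|\mathbf V)=AZ+g(\mathbf V),\qquad \mathrm{Cov}(\mathbf X_{mis}|\mathbf V)=\Omega+h(\mathbf V), \tag{2.1}
$$
where $A$ and $\Omega$ are constant matrices that need not be sparse.

To measure $g$ and $h$, fix an integer $r\ge1$, a number $s>r/2$, and $\rho\in\{1,\infty\}$. Let $[x]_\rho$ clip each coordinate of $x$ to $[-\rho,\rho]$, and define
$$
\mathcal F=\big\{v\mapsto G([\Gamma^Tv]_\rho):\ \Gamma\in\mathbb R^{q\times r},\ \|\Gamma\|\le1,\ \|G\|_{C^s}\le1\big\},
$$
$$
\mathcal G=\big\{v\mapsto F(v)F'(v)1_J(y):\ F,F'\in\mathcal F,\ J\text{ an interval}\big\}.
$$
Here $C^s$ is the Hölder space on $[-\rho,\rho]^r$, that is, on $\mathbb R^r$ if $\rho=\infty$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. Both classes contain $0$ and $1$, and both are bounded by one. The choice $\rho=1$ suits bounded indices, and $\rho=\infty$ suits normal predictors.

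Let $\|g_k\|_{\mathcal F}$ be the infimum of $\sum_j|c_j|$ over all almost sure representations $g_k=\sum_jc_jF_j$ with $F_j\in\mathcal F$. Define $\|\cdot\|_{\mathcal G}$ in the same way. Each term in a representation may have its own index matrix.

### 2.3. The estimator

Split the sample into three folds of size $N$. We take $n=3N$, discarding at most two observations. Let $\mathbb P_n$ denote the average over the sample and $\mathbb P_N$ the average over a given fold. Let $\pi_0$ be the lower bound in Condition 1 below, and put $\kappa=2/\pi_0$. The following steps are carried out for each fold.

**(i) Weights.** For $w\in\mathbb R^N$, define the imbalance
$$
\Delta(w)=\sup_{\varphi\in\mathcal G}\big\|\mathbb P_N\{(w-1)\varphi(\mathbf V)ZZ^T\}\big\|.
$$
For $k,l\le p_1$, let $W_{kl}\in\mathbb R^N$ minimize the strictly convex criterion
$$
\frac Np\Delta(w)^2+\mathbb P_Nw^2\quad\text{subject to}\quad 0\le w_i\le\kappa\delta_{ki}\delta_{li},\quad \mathbb P_Nw=1. \tag{2.2}
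$$
If the constraints are infeasible, set $W_{kl}=0$. Write $W_k=W_{kk}$.

**(ii) Two regressions.** On one of the other folds, regress each $X_k$, $k\le p_1$, on $Z$ by least squares, using the cases with $\delta_k=1$. Collect the coefficients as the rows of $\widehat A$. Obtain $\widehat A'$ in the same way from the remaining fold. On the given fold, put
$$
L=\widehat AZ,\qquad L'=\widehat A'Z,\qquad R=\mathbf X_{mis}-L,\qquad R'=\mathbf X_{mis}-L'.
$$

**(iii) Imputation.** For $k,l\le p_1$, define
$$
\widetilde X_k=L_k+W_kR_k,\qquad \Xi_{kl}=L_kL'_l+W_kR_kL'_l+L_kW_lR'_l+W_{kl}R_kR'_l. \tag{2.3}
$$
For $k>p_1$, let $\widetilde X_k=X_k$. If $\max(k,l)>p_1$, let $\Xi_{kl}=\widetilde X_k\widetilde X_l$. Every unobserved residual in (2.3) has weight zero.

Now pool the folds. Let $\widehat\Pi$ be the empirical least-squares projection onto a space $\mathcal L$ of functions of $Y$. For the sliced version, $\mathcal L$ consists of the step functions on the slices. For the unsliced version, with $Y\in[0,1]$, it consists of the continuous linear splines on $H=\lceil n^{1/4}\rceil$ equal intervals; splines were used for inverse regression by Fung et al. (2002). Set
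$$
\widehat\mu=\mathbb P_n\widetilde{\mathbf X},\qquad
\widehat\Sigma=\tfrac12\mathbb P_n(\Xi+\Xi^T)-\widehat\mu^{\otimes2},\qquad
\widehat\Lambda=\mathbb P_n(\widehat\Pi\widetilde{\mathbf X})^{\otimes2}-\widehat\mu^{\otimes2}.
$$
The estimator is $\widehat M=\widehat\Sigma^{-1}\widehat\Lambda$, with $\widehat M=0$ if $\widehat\Sigma$ is not positive definite. Let $\widehat P$ be the orthogonal projection onto the span of its $d$ leading eigenvectors.

Criteria like (2.2) come from the literature on minimax balancing weights (Hirshberg, Maleki and Zubizarreta (2019); Kallus (2020); Hirshberg and Wager (2021)). Weighting regression residuals follows Robins, Rotnitzky and Zhao (1994) and Athey, Imbens and Wager (2018). Fitting the two factors of a product on separate folds follows Newey and Robins (2018).

Two features matter for the operator norm. The constraint $\mathbb P_NW_{kl}=1$ removes the dense matrix $\Omega$ from the bias exactly. The independence of $\widehat A$ and $\widehat A'$ removes the bias that the product of their noise terms would otherwise create.

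### 2.4. Asymptotic properties

The observations are independent and identically distributed. In the following conditions, $K\ge1$ is a constant.

**Condition 1.** The MAR assumption (1.1) holds, and $\pi_{kl}(\mathbf V)=P(\delta_k\delta_l=1|\mathbf V)\ge\pi_0>0$ for all $k,l\le p_1$.

**Condition 2.** There is a decomposition (2.1) with $\sum_k\|g_k\|_{\mathcal F}^2+\sum_{k,l}\|h_{kl}\|_{\mathcal G}^2\le K^2$.

**Condition 3.** The eigenvalues of $\Sigma$ and $E(ZZ^T)$ are at least $1/K$. For unit vectors $u$, $\|u^T\mathbf X\|_{\psi_2}\le K$ and $\|u^TZ\|_{\psi_2}\le K$. Conditionally on $\mathbf V$, for all unit vectors $u$ and all matrices $Q$,
$$
\|u^T\varepsilon\|_{\psi_2}\le K,\qquad \|\varepsilon^TQ\varepsilon-E(\varepsilon^TQ\varepsilon|\mathbf V)\|_{\psi_1}\le K\|Q\|_F.
$$

Condition 1 involves pairs only. For example, it holds if the $\delta_k$ are independent given $\mathbf V$, with probabilities that are arbitrary functions into $[0.5,0.9]$. A complete case then has probability at most $0.9^{p_1}$. For fixed $p$, Condition 2 asks only that finitely many norms be finite. The next result shows that the dimension-reduction model itself can supply both Conditions 2 and 3 for growing $p$.

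**Proposition 1.** *Let $\mathbf X\sim N(\mu,\Sigma)$, with $|\mu|\le K_0$ and the eigenvalues of $\Sigma$ in $[1/K_0,K_0]$. Suppose that, given $\mathbf X$, the response has density $f(y|B^T\mathbf X)$ on $[0,1]$, where $B^TB=I_d$ and $1/K_0\le f\le K_0$. Let $s>(d+1)/2$ be an integer, and assume one of the following:*

*(a) $\mathrm{Cov}(B^T\mathbf X|\mathbf X_{obs})\succeq I_d/K_0$, and $|\partial_y^jf(y|u)|\le K_0$ for $j\le s$;*

*(b) all partial derivatives of $f(y|u)$ in $(y,u)$ of order at most $s$ are bounded by $K_0$.*

*Then Conditions 2 and 3 hold with $r=d+1$, $\rho=\infty$, and a constant $K$ that depends only on $(K_0,d,s)$. The same is true for $Y\in\{1,\ldots,H\}$, $H\ge2$, if $f$ denotes the conditional probabilities and the derivatives in $y$ are omitted.*

In case (a), the link may be merely measurable in the index, because integration over the missing predictors smooths it.

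**Theorem 1.** *Consider the sliced version, with $P(Y\in I_j)\ge1/K$ for every $j$, and suppose that Conditions 1–3 hold. There are constants $c,C>0$, depending only on $(K,\pi_0,r,s)$, such that the following statements hold with probability at least $1-Ce^{-t}$ whenever $p\le t\le cn$.*

*(i) $\|\widehat\Sigma-\Sigma\|+\|\widehat\Lambda-\Lambda\|+\|\widehat M-M\|\le C(t/n)^{1/2}$.*

*(ii) If the linearity and coverage conditions hold, then $\|\widehat P-P\|\le C\lambda^{-1}(t/n)^{1/2}$.*

For fixed $p$, Condition 3 can be weakened, and we obtain the limiting distribution.

**Condition 4.** The matrices $\Sigma$ and $E(ZZ^T)$ are nonsingular, and $E|\mathbf X|^5+E|Y|^5<\infty$. If $\rho=\infty$, then $\mathbf V$ is sub-Gaussian.

**Condition 5.** In the sliced version, the slices are fixed and have positive probabilities. In the unsliced version, $Y$ has a density on $[0,1]$ that is bounded away from zero, and $T$ is continuously differentiable on $[0,1]$.

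Let $A^*$ have $k$th row $E(\delta_kX_kZ^T)\{E(\delta_kZZ^T)\}^{-1}$. Put $L^*=A^*Z$, $R^*=\mathbf X_{mis}-L^*$, and $\xi_{kl}=\delta_k\delta_l/\pi_{kl}(\mathbf V)-1$. For $k,l\le p_1$, define
$$
\begin{aligned}
X_k^*&=X_k+\xi_{kk}\varepsilon_k,\\
\Xi^*_{kl}&=X_kX_l+\xi_{kk}\varepsilon_kL^*_l+\xi_{ll}\varepsilon_lL^*_k+\xi_{kl}\{R_k^*R_l^*-E(R_k^*R_l^*|\mathbf V)\}.
\end{aligned}
$$
For the remaining indices, let $X_k^*=X_k$ and $\Xi^*_{kl}=X_k^*X_l^*$. With $T=T(Y)$, set
$$
\begin{aligned}
\Psi_\Sigma&=\Xi^*-\mathbf X^*\mu^T-\mu\mathbf X^{*T}+\mu^{\otimes2}-\Sigma,\\
\Psi_\Lambda&=(T-\mu)(\mathbf X^*-\mu)^T+(\mathbf X^*-\mu)(T-\mu)^T-(T-\mu)^{\otimes2}-\Lambda,\\
\Psi&=\Sigma^{-1}(\Psi_\Lambda-\Psi_\Sigma M).
\end{aligned}
$$

**Theorem 2.** *Let the distribution be fixed and satisfy Conditions 1, 2, 4 and 5. Then the following statements hold for either version of SIR.*

*(i) $\widehat M-M=\mathbb P_n\Psi+o_p(n^{-1/2})$. Hence $\sqrt n\,\mathrm{vec}(\widehat M-M)$ converges in distribution to $N(0,\mathrm{Cov}\{\mathrm{vec}\,\Psi\})$.*

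*(ii) Under the linearity and coverage conditions, $\|\widehat P-P\|=O_p(n^{-1/2})$.*

*(iii) If $\delta_1=\cdots=\delta_{p_1}$, then $\Psi$ is the efficient influence function for $M$ in the nonparametric MAR model.*

**Remark 1.** Let $r$ be the largest auxiliary dimension in Yang and Wang (2019). Their bandwidth condition forces their smoothness order $m$ to exceed $r+1$. We read their conditions in the customary way: the functions extend smoothly beyond their compact supports, and the support of $Y$ is an interval. Then $E(X_k|\mathbf V)$ and $E(X_kX_l|\mathbf V)$ are $C^m$ functions of bounded indices. After the indices are rescaled, Condition 2 holds with $\rho=1$, $A=0$, $\Omega=0$, and any $s\in(r/2,m]$. Their assumptions also give our moment requirement and, after rescaling $Y$, Condition 5. Thus Theorem 2 adds only the lower bound in Condition 1 and the requirement that $Y$ not be an exact affine function of $\mathbf X_{obs}$. We do not claim an ordering of the two asymptotic variances.

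### 2.5. Estimation of the structural dimension

Let $\widehat d$ be the number of eigenvalues of $\widehat M$ that exceed $(p/n)^{1/4}$.

**Theorem 3.** *Assume the linearity and coverage conditions. Suppose that either the conditions of Theorem 2 hold, or those of Theorem 1 hold with fixed constants, $p/n\to0$, and $\lambda$ bounded away from zero. Then $P(\widehat d=d)\to1$.*

## 3. Optimality for Normal Predictors

Fix $d\ge1$, an integer $s>(d+1)/2$, a number $\pi_0\in(0,1]$, and a partition of $[0,1]$ into $H>d$ equal slices. Let $\mathcal P$ contain all distributions that satisfy Condition 1 and the hypotheses of Proposition 1 with a continuous response, and for which $M$ has $d$ eigenvalues of at least $1/K_0$. Compute the sliced estimator $\widehat P$ with $r=d+1$ and $\rho=\infty$.

**Theorem 4.** *Let $K_0$ be sufficiently large in terms of $(d,s,H)$. There are constants $c,C>0$ such that, for all $n\ge3$, $p>d$ and $1\le p_1\le p$,*
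$$
c\min\{1,(p/n)^{1/2}\}\le\inf_{\widetilde P}\sup_{\mathcal P}E\|\widetilde P-P\|\le\sup_{\mathcal P}E\|\widehat P-P\|\le C\min\{1,(p/n)^{1/2}\}.
$$
*The lower bound also applies to estimators $\widetilde P$ that use the complete data.*

Thus uniformly consistent estimation over $\mathcal P$ is possible if and only if $p/n\to0$, and the unknown missingness mechanism costs at most a constant factor. The lower bound is of the familiar complete-data type (Lin et al. (2021)); the upper bound is the new part.

## 4. Concluding Remarks

Under MAR, selection can bias every entry of the SIR matrix. For normal predictors, the nonlinear parts of the conditional moments have bounded total size, however large $p$ is, because $Y$ depends on only $d$ linear combinations. Weights are needed to correct only these parts. Least squares and normalization handle the high-dimensional linear and constant parts.

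Our results are statistical rather than computational. Although (2.2) is convex in $w$, evaluating $\Delta$ requires a nonconvex search over index matrices. We claim no polynomial-time algorithm and report no numerical experiments. Sparse models with $p>n$, propensities that approach zero, and efficiency under nonmonotone patterns are not covered.

## Appendix A: Proof of Proposition 1

Constants here depend only on $(K_0,d,s)$. Write $\mathbf X_{mis}=AZ+e$, where $AZ=E(\mathbf X_{mis}|\mathbf X_{obs})$ and $e\sim N(0,\Omega)$ is independent of $\mathbf X_{obs}$. Then
$$
B^T\mathbf X=U+B_{mis}^Te,
$$
where $B_{mis}$ consists of the first $p_1$ rows of $B$. The variable $U$ is an affine function of $\mathbf X_{obs}$ whose linear part has bounded operator norm.

Let the columns of $O$ be an orthonormal basis of the range of $\Omega^{1/2}B_{mis}$; there are at most $d$ of them. Put
$$
\theta=O^T\Omega^{-1/2}e,\qquad S=B_{mis}^T\Omega^{1/2}O,\qquad D=\Omega^{1/2}O.
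$$
Then $\theta$ is standard normal, $B_{mis}^Te=S\theta$, and $e-D\theta$ is independent of $(\theta,\mathbf V)$. Given $\mathbf V$, the law of $\theta$ is the standard normal law tilted by $f(Y|U+S\theta)$. Write its mean as $G_1(U,Y)$ and its covariance as $I+G_2(U,Y)$. Then (2.1) holds with
$$
g=DG_1(U,Y),\qquad h=DG_2(U,Y)D^T. \tag{A.1}
$$

For a standard normal $\theta$, let $m_0,m_1,m_2$ be the expectations of $f(y|u+S\theta)$ multiplied by $1,\theta,\theta\theta^T$, respectively. We have $m_0\ge1/K_0$ and
$$
G_1=m_1/m_0,\qquad G_2=m_2/m_0-G_1^{\otimes2}-I.
$$
The derivatives of the $m_j$ up to order $s$ are bounded. Under (b), this follows by differentiating under the integral. Under (a), $SS^T\succeq I/K_0$, so $S$ is square with bounded inverse. After the substitution $x=u+S\theta$, the derivatives in $u$ act only on a polynomial times a normal density, and those in $y$ act only on $f$.

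Hence the entries of $G_1$ and $G_2$ have bounded $C^s$ norms. They extend to all real $y$ with bounded norms, by higher-order reflection and a cutoff. For categorical $Y$, we interpolate with bump functions instead. Rescaling the index by a constant shows that the entries have bounded $\mathcal F$-norms. If $D_k$ is the $k$th row of $D$, then (A.1) gives
$$
\|g_k\|_{\mathcal F}\le C|D_k|,\qquad \|h_{kl}\|_{\mathcal G}\le C|D_k||D_l|.
$$
Because $\sum_k|D_k|^2\le d\|\Omega\|\le dK_0$, Condition 2 follows.

The conditional law of $e$ given $\mathbf V$ has density at most $K_0^2$ with respect to $N(0,\Omega)$. Therefore, the Gaussian tail bounds for $u^Te$ and $e^TQe-\mathrm{tr}(Q\Omega)$ hold conditionally, up to this factor. These variables thus have $\psi_2$-norm at most $C|u|$ and $\psi_1$-norm at most $C\|Q\|_F$, respectively. Since $\varepsilon=e-g$ and $|g|\le C$, expanding the quadratic form and centering gives the conditional bounds in Condition 3.

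Finally, $Y$ is bounded and $\mathrm{Var}(Y|\mathbf X)\ge c$. Together with the assumptions on $\mu$ and $\Sigma$, this gives $\mathrm{Cov}(\mathbf V)\succeq cI$, $|E\mathbf V|\le C$, and hence $E(ZZ^T)\succeq c'I$. The sub-Gaussian bounds for $\mathbf X$ and $Z$ are immediate. $\square$

## Appendix B: Proof of Theorem 1

We may take $t$ to be an integer. Put $\eta=(t/n)^{1/2}$. "With high probability" means with probability at least $1-Ce^{-t}$. Call a random vector $a$ *regular* if $E\exp(x^Ta)\le\exp(C|x|^2)$ for all $x$. Besides the Hoeffding and Bernstein inequalities, we use three facts from Vershynin (2018).

**(F1)** If $a$ and $a'$ are independent and regular, then each of the bounds
$$
|x^Ta|\le C|x|\sqrt z,\qquad |a^TQa'|\le C(\|Q\|_F\sqrt z+\|Q\|z)
$$
holds with probability at least $1-2e^{-z}$. The second follows from Lemmas 6.2.2–6.2.3 there and Chernoff's bound. The coordinates need not be independent.

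**(F2)** The unit sphere of $\mathbb R^j$ has a $1/4$-net with at most $9^j$ points. The operator norm of a matrix is at most twice the maximum of its bilinear form over such nets. For a symmetric matrix, the absolute quadratic form suffices (Sections 4.2 and 4.4).

**(F3)** Suppose that a process has sub-Gaussian increments in a metric with covering numbers $\mathcal N(\epsilon)$ and diameter $D$, and vanishes at one point. Then its absolute supremum is at most $C\{\int_0^D\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+D\sqrt z\}$ with probability at least $1-2e^{-z}$ (Theorem 8.1.6).

Because $p\le t$, taking $z$ to be a large multiple of $t$ makes these bounds simultaneous over the nets in (F2) and over all pairs $(k,l)$. We begin with two lemmas.

**Lemma B.1.** *Under Conditions 1 and 3, with high probability on each fold, every problem (2.2) is feasible, and*
$$
\|\mathbb P_NZZ^T\|\le C,\qquad \min_k\lambda_{\min}(\mathbb P_N\delta_kZZ^T)\ge c,\qquad \max_{k,l}\Delta(W_{kl})\le C\eta.
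$$

**Proof.** We have $E(\delta_kZZ^T)\succeq(\pi_0/K)I$. The first two bounds therefore follow from Bernstein's inequality and (F2), provided that $t/n$ is small.

*Step 1: order statistics.* For a fixed unit vector $u$ and a set $I$ of $j$ indices, the bound $E\exp\{(u^TZ)^2/K^2\}\le2$ gives
$$
P\Big\{\sum_{i\in I}(u^TZ_i)^2>K^2(j+z)\Big\}\le e^{-z}.
$$
Take $z=Ct+2j\log(eN/j)$. Sum over a net, over the at most $(eN/j)^j$ sets $I$, and over $j$. With high probability,
$$
\sup_{|u|=1}\max_{|I|=j}\sum_{i\in I}(u^TZ_i)^2\le C\{t+j\log(eN/j)\},\qquad 1\le j\le N. \tag{B.1}
$$
In particular, for $j\ge t$, the $j$th largest of the $(u^TZ_i)^2$ is at most $C\log(eN/j)$. We condition on values of the $\mathbf V_i$ that satisfy (B.1).

*Step 2: entropy.* We claim that, in $L^4(\mathbb P_N)$ and for $0<\epsilon\le1$,
$$
\log\mathcal N(\epsilon,\mathcal G)\le Ct\log(C/\epsilon)+C\epsilon^{-r/s}\{\log(C/\epsilon)\}^{r/2}. \tag{B.2}
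$$
Since $s>1/2$, every admissible $G$ satisfies $|G(x)-G(x')|\le C|x-x'|^{1/2}$. Replacing $\Gamma$ by $\Gamma'$ therefore changes a member of $\mathcal F$ by at most
$$
C\{\mathbb P_N|(\Gamma-\Gamma')^T\mathbf V|^2\}^{1/4}\le C\|\Gamma-\Gamma'\|^{1/2}.
$$
Thus it suffices to consider $(C/\epsilon^2)^{qr}$ matrices $\Gamma$. Fix one of them.

On a cube of half-width $b\ge1$, the unit ball of $C^s$ has supremum-norm entropy at most $Cb^r\epsilon^{-r/s}$ (van der Vaart and Wellner (1996, Thm. 2.7.1)). This handles $\rho=1$.

If $\rho=\infty$, set aside, for each column $\gamma$ of $\Gamma$, the $t$ observations with the largest $|\gamma^T\mathbf V_i|$. Discretize the function values at these observations directly, which gives at most $(C/\epsilon)^{rt}$ possibilities. By (B.1), at most $\epsilon^4N$ of the other observations have $\Gamma^T\mathbf V_i$ outside the cube with $b=C\{\log(C/\epsilon)\}^{1/2}$. Approximating the function by zero at those observations costs at most $\epsilon$. On the cube, we use the supremum-norm net.

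This proves (B.2) for $\mathcal F$. Indicators of intervals have entropy at most $C\log(C/\epsilon)$. Entropies add under products of classes bounded by one, up to a constant factor in the radius, so (B.2) follows.

*Step 3: the true weights.* Fix a unit vector $u$, and put $\omega_i=(u^TZ_i)^2$. Given the $\mathbf V_i$, the variables $\xi_{kl,i}$ are independent over $i$, centered, and bounded by $1/\pi_0$. By (B.1), the $t$ largest $\omega_i$ contribute at most
$$
C(t/N)\log(eN/t)\le C\eta
$$
to $|\mathbb P_N\xi_{kl}\varphi\omega|$. Let $\bar\omega$ be $\omega$ with these entries set to zero. Then
$$
\mathbb P_N\bar\omega^4\le CN^{-1}\sum_{j\le N}\log^4(eN/j)\le C.
$$
By the Hoeffding and Cauchy–Schwarz inequalities, $\varphi\mapsto\sqrt N\,\mathbb P_N\xi_{kl}\varphi\bar\omega$ has sub-Gaussian increments in a constant multiple of the $L^4(\mathbb P_N)$ metric. Because $r/s<2$, the entropy integral from (B.2) is at most $C\sqrt t$. Facts (F2) and (F3) now give $\max_{k,l}\Delta(1+\xi_{kl})\le C\eta$ with high probability.

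*Step 4: normalization.* Hoeffding's inequality gives $\max_{k,l}|\mathbb P_N\xi_{kl}|\le C\eta\le1/2$ with high probability. Hence
$$
w^\circ=(1+\xi_{kl})/(1+\mathbb P_N\xi_{kl})
$$
is feasible. Its entries differ from those of $1+\xi_{kl}$ by at most $C\eta$, so $\Delta(w^\circ)\le C\eta$. By optimality,
$$
\Delta(W_{kl})^2\le\Delta(w^\circ)^2+\kappa^2p/N\le C\eta^2.\qquad\square
$$

For an interval $J$, let $D_J$ be the matrix with $k$th row $\mathbb P_N\{(W_k-1)R_k1_J(Y)Z^T\}$. Define $D'_J$ in the same way from $R'$. For arrays $a=(a_{ki})$ and $a'=(a'_{li})$ in $\mathbb R^{p_1\times N}$, let $\mathcal B(a,a')$ be the matrix with entries $\mathbb P_N\{(W_{kl}-1)a_ka'_l\}$.

**Lemma B.2.** *Under Conditions 1–3, for each fixed interval $J$, with high probability,*
$$
\|\widehat A\|+\|\widehat A'\|\le C,\qquad \|D_J\|+\|D'_J\|+\|\mathcal B(R,R')\|\le C\eta.
$$

**Proof.** Condition on the $\mathbf V_i$ and the missingness indicators in all three folds, on the event of Lemma B.1. The weights are now fixed. By (1.1), the $\varepsilon_i$ are independent and centered, and they satisfy the conditional bounds in Condition 3.

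*Step 1: the regressions.* Let $G_k$ be the average of $\delta_kZZ^T$ over the fold used for $\widehat A$. The $k$th row of $\widehat A-A$ is $(b_k+\nu_k)^T$, where, with sums over that fold,
$$
b_k=\frac1N\sum_i\delta_{ki}G_k^{-1}Z_ig_k(\mathbf V_i),\qquad
\nu_k=\frac1N\sum_i\delta_{ki}G_k^{-1}Z_i\varepsilon_{ki}.
$$
Least squares is a projection, so $b_k^TG_kb_k\le\|g_k\|_{\mathcal F}^2$. Hence $|b_k|\le C\|g_k\|_{\mathcal F}$.

For any vectors $x_k$, the variable $\sum_kx_k^T\nu_k$ is linear in the $\varepsilon_{ki}$. Its squared coefficients sum to
$$
N^{-1}\sum_kx_k^TG_k^{-1}x_k\le CN^{-1}\sum_k|x_k|^2.
$$
Thus the stacked vector $\sqrt N(\nu_k)_k$ is regular. By (F1) and (F2), the matrix with rows $\nu_k^T$ has norm at most $C\eta$ with high probability. Moreover, for unit $u$,
$$
E(u^TAZ)^2\le2E(u^T\mathbf X_{mis})^2+2E|g|^2\le C,
$$
so $\|A\|\le C$. This proves $\|\widehat A\|\le C$, and the same argument applies to $\widehat A'$.

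On the fold being imputed, write
$$
R=\bar R+\varepsilon-\zeta,\qquad R'=\bar R'+\varepsilon-\zeta',
$$
where $\bar R_k=g_k-b_k^TZ$ and $\zeta_{ki}=\nu_k^TZ_i$, and similarly with primes. The arrays $\bar R$ and $\bar R'$ are fixed. By Condition 2,
$$
\mathbb P_N|\bar R|^2+\mathbb P_N|\bar R'|^2\le C. \tag{B.3}
$$
Since $|\sum_ix_{ki}Z_i|^2\le CN\sum_ix_{ki}^2$, the array $\zeta$ is regular as a vector in $\mathbb R^{p_1N}$. Therefore $\varepsilon$, $\zeta$ and $\zeta'$ are three regular arrays. They are independent because they come from different folds.

*Step 2: the matrix $D_J$.* The first coordinate of $Z$ is one. Hence the contribution of $\bar R$ to row $k$ has length at most $\Delta(W_k)(\|g_k\|_{\mathcal F}+|b_k|)$. By Condition 2, this contribution has Frobenius norm at most $C\eta$.

For unit $u$ and $v$, the rest of $u^TD_Jv$ is linear in $\varepsilon-\zeta$. Its squared coefficients sum to at most $\kappa^2N^{-1}\mathbb P_N(v^TZ)^2\le C/N$. Facts (F1) and (F2) give $\|D_J\|\le C\eta$. The bound for $D'_J$ is identical.

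*Step 3: the matrix $\mathcal B(R,R')$.* Bilinearity produces nine terms, of four types.

(a) *Both factors are fixed.* We have
$$
|\mathcal B(\bar R,\bar R')_{kl}|\le\Delta(W_{kl})(\|g_k\|_{\mathcal F}+|b_k|)(\|g_l\|_{\mathcal F}+|b'_l|).
$$
Thus $\|\mathcal B(\bar R,\bar R')\|_F\le C\eta$.

(b) *One factor is fixed.* Let $a$ be one of the regular arrays. In $u^T\mathcal B(a,\bar R')v$, the coefficient of $a_{ki}$ is at most $\kappa|u_k||\bar R'_i|/N$ in absolute value, where $\bar R'_i\in\mathbb R^{p_1}$ belongs to observation $i$. By (B.3), the squared coefficients sum to at most $C/N$. Facts (F1) and (F2) bound all four terms of this type by $C\eta$.

(c) *The factors are different random arrays.* The pairs $(a,a')$ are $(\varepsilon,\zeta')$, $(\zeta,\varepsilon)$ and $(\zeta,\zeta')$. We have $u^T\mathcal B(a,a')v=a^TQa'$, where $Q$ is block diagonal over observations, with blocks
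$$
Q_i=N^{-1}\{u_k(W_{kl,i}-1)v_l\}_{k,l},\qquad \|Q_i\|_F\le\kappa/N.
$$
Thus $\|Q\|\le\kappa/N$ and $\|Q\|_F\le\kappa/\sqrt N$. By (F1) and (F2), each of these terms has norm at most $C(\eta+\eta^2)$.

(d) *Both factors equal $\varepsilon$.* Since $\mathbb P_NW_{kl}=1$, the conditional mean of entry $(k,l)$ is
$$
\mathbb P_N\{(W_{kl}-1)(\Omega_{kl}+h_{kl})\}=\mathbb P_N\{(W_{kl}-1)h_{kl}\}.
$$
Its absolute value is at most $\Delta(W_{kl})\|h_{kl}\|_{\mathcal G}$. The mean matrix therefore has Frobenius norm at most $C\eta$. Next, $u^T\mathcal B(\varepsilon,\varepsilon)v=\sum_i\varepsilon_i^TQ_i\varepsilon_i$. The centered summands are independent, with $\psi_1$-norms at most $K\kappa/N$. Bernstein's inequality and (F2) bound the centered matrix by $C(\eta+\eta^2)$. $\square$

**Proof of Theorem 1.** By (2.3), for $k,l\le p_1$,
$$
\begin{aligned}
\widetilde X_k-X_k&=(W_k-1)R_k,\\
\Xi_{kl}-X_kX_l&=(W_k-1)R_kL'_l+L_k(W_l-1)R'_l+(W_{kl}-1)R_kR'_l.
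\end{aligned}\tag{B.4}
$$
The upper left block of $\mathbb P_N(\Xi-\mathbf X\mathbf X^T)$ is therefore
$$
D_{\mathbb R}\widehat A'^{\,T}+\widehat AD_{\mathbb R}'^{\,T}+\mathcal B(R,R').
$$
The off-diagonal blocks are a submatrix of $D_{\mathbb R}$ and its transpose, and the last block is zero. Also, the nonzero part of $\mathbb P_N\{(\widetilde{\mathbf X}-\mathbf X)1_J(Y)\}$ is the first column of $D_J$.

Apply Lemma B.2 to the three folds, with $J$ equal to $\mathbb R$ and to each of the $H\le K$ slices. The imputed moments are then within $C\eta$ of the complete-data sample moments. By Condition 3, Bernstein's inequality and (F2), the latter are within $C\eta$ of their expectations, as are the slice frequencies.

The population moments have bounded norms. The slice probabilities and the eigenvalues of $\Sigma$ are at least $1/K$. Hence $\Sigma$, $\Lambda$, $M$ and $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ are locally Lipschitz functions of the moments in operator norm, with constants free of $p$. This proves (i).

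The eigenvalues of $\widehat M$ are those of the symmetric matrix $\widehat\Sigma^{-1/2}\widehat\Lambda\widehat\Sigma^{-1/2}$. By Weyl's inequality, the ordered eigenvalues of $\widehat M$ and $M$ satisfy
$$
\max_j|\widehat\lambda_j-\lambda_j|\le C\eta. \tag{B.5}
$$
Statement (ii) is trivial if $C\eta>\lambda/2$. Otherwise, let $\widehat B$ contain the $d$ leading eigenvectors, normalized so that $\widehat B^T\widehat\Sigma\widehat B=I$. Its singular values are bounded above and away from zero, and
$$
\widehat B=\widehat M\widehat B\,\mathrm{diag}(\widehat\lambda_1^{-1},\ldots,\widehat\lambda_d^{-1}).
$$
Because $(I-P)M=0$, we obtain $\|(I-P)\widehat B\|\le C\eta/\lambda$. The two projections have equal rank, so
$$
\|\widehat P-P\|=\|(I-P)\widehat P\|\le C\eta/\lambda.\qquad\square
$$

## Appendix C: Proof of Theorem 2

The following lemma adapts to (2.2) a known property of minimax weights; compare Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021).

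**Lemma C.1.** *For a fixed distribution satisfying Conditions 1 and 4,*
$$
\Delta(W_{kl})=o_p(N^{-1/2}),\qquad \mathbb P_N(W_{kl}-1-\xi_{kl})^2=o_p(1).
$$

**Proof.** Drop the subscripts $k,l$, and put $\alpha=1/\pi(\mathbf V)$ and $w^*=1+\xi$. Let $\mathcal H$ consist of the functions $\varphi Z_aZ_b$, with $\varphi\in\mathcal G$ and $Z_a,Z_b$ coordinates of $Z$. For fixed $p$, $\Delta(w)$ is within constant factors of $\sup_{\chi\in\mathcal H}|\mathbb P_N(w-1)\chi|$.

Take an $\epsilon^2$-net for $\Gamma$ and a supremum-norm $\epsilon$-net for $G$ on a cube. The cube has half-width $b=1$ if $\rho=1$, and $b=C\{\log(C/\epsilon)\}^{1/2}$ otherwise. These nets approximate each member of $\mathcal F$ pointwise to within
$$
C\epsilon(1+|\mathbf V|^{1/2})+2\cdot1(\rho=\infty,\ |\mathbf V|>b).
$$
By Condition 4, this bound multiplied by $|Z|^2$ has $L^2$-norm $O(\epsilon)$. Indicators of intervals have polynomial bracketing numbers under the finite measure $|Z|^4dP$. Thus the $L^2$ bracketing entropy of $\mathcal H$ is $O[\epsilon^{-r/s}\{\log(C/\epsilon)\}^{r/2}]$. Its bracketing integral $\mathcal J(\epsilon)$ is finite and tends to zero with $\epsilon$.

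Fix $\epsilon>0$. Since $\mathcal H$ is totally bounded, there is a finite partition $\{C_j\}$ of $\mathbb R^q$ into sets of positive probability such that $\|\chi-\bar\chi\|_{L^2}<\epsilon$ for all $\chi\in\mathcal H$. Here $\bar\chi$ is the conditional expectation of $\chi$ given the partition. On $C_j$, put $w^\circ=a_jw^*$, where
$$
a_j=\mathbb P_N1_{C_j}/\mathbb P_N(w^*1_{C_j})=1+O_p(N^{-1/2}).
$$
With probability tending to one, $w^\circ$ is feasible and balances every $\bar\chi$ exactly. Then
$$
\mathbb P_N(w^\circ-1)\chi=\mathbb P_N\xi(\chi-\bar\chi)+\sum_j(a_j-1)\,\mathbb P_N\{w^*1_{C_j}(\chi-\bar\chi)\}.
$$

A bracket $[\chi_1,\chi_2]$ for $\chi$ gives the bracket $[\chi_1-\bar\chi_2,\chi_2-\bar\chi_1]$ for $\chi-\bar\chi$. Its size is at most twice as large, whatever the partition. The averages in the last sum are centered, and they converge to zero uniformly by the bracketing law of large numbers. Thus that sum is $o_p(N^{-1/2})$ uniformly in $\chi$.

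The bracketing maximal inequality (van der Vaart (1998, Lemma 19.34)), applied to a class with a square-integrable envelope and $L^2$-radius $C\epsilon$, gives
$$
\limsup_NE\sup_\chi\sqrt N\,|\mathbb P_N\xi(\chi-\bar\chi)|\le C\mathcal J(C\epsilon).
$$
Moreover, $\mathbb P_N(w^\circ)^2\to E\alpha$ in probability. Since $\epsilon$ is arbitrary, the optimality of $W$ implies
$$
(N/p)\Delta(W)^2+\mathbb P_NW^2\le E\alpha+o_p(1). \tag{C.1}
$$

The span of $\mathcal F$ contains every smooth, compactly supported function of a single linear combination of $\mathbf V$. It is therefore dense in $L^2$, because a finite signed measure whose one-dimensional projections all vanish is zero. Approximate $\alpha$ from this span, and use $\Delta(W)=o_p(1)$ and $|W-1|\le\kappa$. This gives $\mathbb P_NW\alpha\to E\alpha$ in probability. Since $Ww^*=W\alpha$,
$$
\mathbb P_N(W-w^*)^2=\mathbb P_NW^2-E\alpha+o_p(1).
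$$
Substitution into (C.1) proves both assertions. $\square$

**Proof of Theorem 2.** *Step 1: first and second moments.* Let $U$ be a product of two coordinates of $(\mathbf X_{mis}^T,Z^T)^T$. By Condition 2, $E(U|\mathbf V)$ is an absolutely summable combination of members of $\mathcal H$. Lemma C.1 gives $\mathbb P_N(W_{kl}-1)E(U|\mathbf V)=o_p(N^{-1/2})$.

Put $\sigma^2=\mathrm{Var}(U|\mathbf V)$. Given the $\mathbf V_i$ and the indicators, the variable $\sqrt N\,\mathbb P_N(W_{kl}-1-\xi_{kl})\{U-E(U|\mathbf V)\}$ is centered. For every $a>0$, its conditional variance is at most
$$
a\,\mathbb P_N(W_{kl}-1-\xi_{kl})^2+\kappa^2\,\mathbb P_N\sigma^21(\sigma^2>a).
$$
Letting $N\to\infty$ and then $a\to\infty$, we conclude that
$$
\mathbb P_N(W_{kl}-1)U=\mathbb P_N\xi_{kl}\{U-E(U|\mathbf V)\}+o_p(N^{-1/2}). \tag{C.2}
$$
Each term of (B.4) is a finite combination of such weighted variables. The coefficients converge in probability, because $\widehat A$ and $\widehat A'$ converge to $A^*$. Averaging over the folds yields
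$$
\widehat\mu=\mathbb P_n\mathbf X^*+o_p(n^{-1/2}),\qquad \mathbb P_n\Xi=\mathbb P_n\Xi^*+o_p(n^{-1/2}).
$$
Hence $\widehat\Sigma-\Sigma=\mathbb P_n\Psi_\Sigma+o_p(n^{-1/2})$.

*Step 2: the inverse regression.* Consider the unsliced version. Let $S$ be the linear interpolant of $T$ at the knots. Then $\sup|S-T|=o(H^{-1})$, and the total variation of $S$ is bounded in $n$. Since the coordinates of $S$ lie in $\mathcal L$,
$$
\mathbb P_n(\widehat\Pi\widetilde{\mathbf X})^{\otimes2}
=\mathbb P_n(\widetilde{\mathbf X}S^T+S\widetilde{\mathbf X}^T-S^{\otimes2})
+\mathbb P_n\{\widehat\Pi(\widetilde{\mathbf X}-S)\}^{\otimes2}. \tag{C.3}
$$
Any $\ell\in\mathcal L$ can be written as $\ell(y)=\ell(0)+\int_0^1\ell'(x)1(y>x)\,dx$. Also, $R_k-\varepsilon_k=g_k+\{(A-\widehat A)Z\}_k$. By Lemma C.1, uniformly in $\ell$,
$$
|\mathbb P_n(W_k-1)(R_k-\varepsilon_k)\ell(Y)|\le o_p(n^{-1/2})\Big\{|\ell(0)|+\int_0^1|\ell'|\Big\}. \tag{C.4}
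$$

Let $\mathbf b(y)$ be the vector of hat basis functions, so that $|\mathbf b(y)|\le1$. Its population Gram matrix is at least $(c/H)I$. The empirical Gram matrix differs from it by $O_p(n^{-1/2})$ in Frobenius norm. With probability tending to one, every $\ell=a^T\mathbf b$ with $\mathbb P_n\ell^2\le1$ therefore satisfies
$$
|a|\le C\sqrt H,\qquad |\ell(0)|+\int_0^1|\ell'|\le CH.
$$
Now write
$$
\widetilde X_k-S_k=(W_k-1)(R_k-\varepsilon_k)+(W_k-1)\varepsilon_k+(X_k-T_k)+(T_k-S_k),
$$
omitting the first two terms if $k>p_1$. Take the empirical inner product with such an $\ell$. The first term contributes $o_p(Hn^{-1/2})$, by (C.4). The second and third contribute $O_p\{(H/n)^{1/2}\}$, because their averages against $\mathbf b$ are centered and have mean squared length $O(1/n)$. The fourth contributes $o(H^{-1})$.

All four bounds are $o_p(n^{-1/4})$, uniformly in $\ell$. Thus the last term of (C.3) is $o_p(n^{-1/2})$.

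By (C.4) and the variance argument in Step 1, we may replace $\widetilde{\mathbf X}$ by $\mathbf X^*$ in the first term of (C.3), at a cost of $o_p(n^{-1/2})$. The resulting average has expectation
$$
ET^{\otimes2}-E(T-S)^{\otimes2}=ET^{\otimes2}+o(n^{-1/2}).
$$
In its centered part, replacing $S$ by $T$ costs $o_p(n^{-1/2})$, because $\sup|S-T|\to0$. Subtracting the expansion of $\widehat\mu^{\otimes2}$ gives
$$
\widehat\Lambda-\Lambda=\mathbb P_n\Psi_\Lambda+o_p(n^{-1/2}).
$$
For the sliced version, the same argument applies with $S=T$, fixed $H$, and $\mathbf b$ the vector of slice indicators. In that case, the right side of (C.4) is replaced by $o_p(n^{-1/2})|a|$.

*Step 3: conclusions.* The delta method and the central limit theorem prove (i). The eigenvector argument following (B.5) proves (ii).

For (iii), let $\Psi^F$ be $\Psi$ with every $\xi_{kl}$ set to zero. This is the complete-data influence function of $M$. When all indicators equal a common $\delta$, substitution gives
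$$
\Psi=\Psi^F+\{\delta/\pi(\mathbf V)-1\}\{\Psi^F-E(\Psi^F|\mathbf V)\}.
$$
This is the efficient observed-data influence function under MAR when the complete-data model is nonparametric (Robins, Rotnitzky and Zhao (1994)). $\square$

## Appendix D: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By (B.5), or by its analogue from the expansions in Appendix C, $\max_j|\widehat\lambda_j-\lambda_j|=O_p\{(p/n)^{1/2}\}$. The threshold $(p/n)^{1/4}$ tends to zero and is of larger order than this error. $\square$

**Proof of Theorem 4.** For normal predictors, $\mathrm{Span}(M)$ lies in every dimension-reduction subspace. On $\mathcal P$ it has dimension $d$, so $\mathrm{Span}(M)=\mathrm{Span}(B)=\mathcal S_{Y|\mathbf X}$. Proposition 1 allows us to apply Theorem 1 with uniform constants. Integrating its tail bound over $p\le t\le cn$, and using $\|\widehat P-P\|\le1$, gives the upper bound.

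For the lower bound, let all data be observed and let $\mathbf X\sim N(0,I_p)$. With $B=(\beta_1,\ldots,\beta_d)$, take
$$
f(y|u)=1+\frac1{2d}\sum_{j=1}^d\Big(y^j-\frac1{j+1}\Big)\sin u_j.
$$
This density lies in $[1/2,3/2]$ and satisfies Proposition 1(b). The response is uniform, and
$$
E(\mathbf X|Y=y)=\frac1{2d\sqrt e}\sum_{j=1}^d\Big(y^j-\frac1{j+1}\Big)\beta_j.
$$
A nonzero polynomial of degree at most $d$ cannot integrate to zero on each of $H>d$ disjoint intervals. Hence $M$ has $d$ positive eigenvalues, and these depend only on $(d,H)$. For large $K_0$, all these distributions belong to $\mathcal P$.

Fix $\beta_2,\ldots,\beta_d$. Let $\beta_1$ range over a cap of small radius $a$ on the unit sphere of their orthogonal complement, which has dimension $p-d+1\ge\max(2,p/d)$. The cap contains at least $\max(2,e^{cp})$ points whose associated projections are at distance at least $ca$ from one another.

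For any two of these points, the Kullback–Leibler divergence of the samples is at most
$$
nE\int_0^1\frac{\{f(y|B^T\mathbf X)-f(y|B'^T\mathbf X)\}^2}{f(y|B'^T\mathbf X)}\,dy\le Cn|\beta_1-\beta_1'|^2\le Cna^2.
$$
Take $a$ to be a small multiple of $\min\{1,(p/n)^{1/2}\}$. Fano's inequality, or Le Cam's two-point bound when $p$ is bounded, gives a minimax risk of at least $ca$. $\square$
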